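\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\interior}{int}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{CC}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{A sharp threshold for short paths in the preimages of the set-valued Euler map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boundary tracking for differential inclusions rests on the fact that the sets $(\id+G)^{-1}(\xi)\subset\R^d$ are path-connected if $G$ has convex compact values and Lipschitz constant $l<1$ in the maximum norm. We determine when this fact can be made quantitative. The paths can be chosen with length at most a constant $\Lambda(d,l)$ times the distance of their endpoints if and only if $d\le3$ or $l<(d-1)/(2d-4)$. For $d\ge4$ and every $l<1$ strictly above this threshold, we construct a triangle-valued mapping with a preimage of Hausdorff dimension greater than two, in which arbitrarily close points cannot be joined by paths of length less than one. Thus the fixed point set of a convex-valued contraction, an absolute retract by Ricceri's theorem, need not be a Lipschitz retract even in $(\R^4,|\cdot|_\infty)$. For $l<1/2$, the best constant that works in all dimensions is $1/(1-2l)$.
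\end{abstract}

\section{Introduction}

Let $F$ be an $L$-Lipschitz mapping from $\R^d$ to the collection $\CC(\R^d)$ of its nonempty convex compact subsets. The reachable sets of the inclusion
\[x'(t)\in F(x(t)),\quad x(0)\in X_0,\]
can be approximated by iterating the Euler map $\Phi(x)=x+hF(x)$ on a grid $\Delta_\rho=\rho\mathbb{Z}^d$. Rieger \cite{R} proved that for $Lh\le1/4$ and chain-connected initial data it suffices to propagate the boundaries of the discrete sets. His method has since been combined with nonuniform discretizations in \cite{RW}.

The geometric fact behind the method is \cite[Proposition 3]{R}: if $G:\R^d\to\CC(\R^d)$ is $l$-Lipschitz in the maximum norm and $l<1$, then all sets
\[(\id+G)^{-1}(\xi)=\{x\in\R^d:\xi\in x+G(x)\}\]
are path-connected. A path in $\Phi^{-1}(\xi)$ from the inside of the current set to its outside has to cross the boundary, and this is how spurious boundary points are recognized in \cite[Propositions 7 and 14]{R}. The choice of norm is dictated by the grid.

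The paths are obtained as uniform limits and come without a bound on their length. We ask whether they can be taken \emph{short}. Let $\Lambda(d,l)\in[1,\infty]$ be the smallest number such that, for all $G$ and $\xi$ as above, any two distinct points $z,\tilde z\in(\id+G)^{-1}(\xi)$ are joined within this set by a path of length at most $\Lambda(d,l)|z-\tilde z|_\infty$.

\medskip

The preimage of $\xi$ is the fixed point set of the contraction $\xi-G(\cdot)$, and the topology of such sets is well understood. The closest earlier result is the theorem of Ricceri \cite{Ric}, according to which the fixed point set of a contraction of a Banach space with closed convex values is an absolute retract. It was extended to other classes of values in \cite{BCF} and \cite{GMS}; see also \cite{Gel} and \cite{SR}. These results are topological, and we are not aware of any published study of the lengths of paths in such sets.

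Short paths are easy to find if $G$ can be parametrized by single-valued contractions with a common constant. The standard parametrization theorems \cite[Chapter 9]{AF} inflate the Lipschitz constant by a factor that grows with $d$, so this route covers only a range of $l$ that shrinks to zero in high dimensions.

\medskip

We show that the answer is governed by the number
\[l_d:=1\quad(d\le3),\qquad l_d:=\frac{d-1}{2(d-2)}\quad(d\ge4).\]
For $0<l<1$, Theorem \ref{main} states that
\[\Lambda(d,l)<\infty\quad\Longleftrightarrow\quad l<l_d,\]
and that $\sup_d\Lambda(d,l)=1/(1-2l)$ if $l<1/2$. For $l_d<l<1$, the failure occurs for a single mapping whose values are triangles with two fixed vertices. One of its preimages has Hausdorff dimension greater than two and contains arbitrarily close points that are far apart along paths (Theorem \ref{example}). In particular, Ricceri's theorem has no Lipschitz version, already for $d=4$ and $3/4<l<1$.

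The upper bounds hold for every norm, so no norm on $\R^d$ has a smaller threshold than the maximum norm. Our results concern the geometry underlying the algorithm of \cite{R} and do not change its running time. We do not determine the exact finite values of $\Lambda(d,l)$, and for $1/2\le l<l_d$ our upper bound is not explicit.

\medskip

Section 2 reduces the construction of paths to a selection problem. Section 3 solves this problem for $l<l_d$ by duality. The constant that appears there, and the choice of weights that produces it, come from Bohnenblust's theorem on projections onto hyperplanes \cite{Bo}. The examples in Section 4 use repeated replacement of segments by fine zigzags, an idea borrowed from convex integration (see e.g.\ \cite{MS}). Section 5 translates the results to the fully discrete Euler scheme.

\section{Notation and auxiliary results}

In Sections 2 and 3, $|\cdot|$ is an arbitrary norm on $\R^d$ with dual norm $|\cdot|_*$. Closed balls $B_r(x)$ and neighborhoods $B_r(A)$, the Hausdorff distance $\dist_H$, lengths and Lipschitz constants refer to this norm, and $B_r:=B_r(0)$. Throughout, $G:\R^d\to\CC(\R^d)$ is $l$-Lipschitz with $0<l<1$. Since $G\mapsto\xi-G$ preserves this class, we work with
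\[\Fix G:=\{x\in\R^d:x\in G(x)\}\]
instead of preimages. This set is compact, because it is closed and any two of its points satisfy
\begin{equation}\label{bounded}
|z-\tilde z|\le\diam G(z)+l|z-\tilde z|.
\end{equation}
We write $\len_G(z,\tilde z)$ for the infimum of the lengths of all paths in $\Fix G$ from $z$ to $\tilde z$. By the Arzel\`a--Ascoli theorem, it is attained if it is finite.

We will use three known facts.
\begin{itemize}
\item[(F1)] The set $\Fix G$ is nonempty, and $\dist(x,\Fix G)\le\dist(x,G(x))/(1-l)$ for all $x$. This follows from Nadler's iteration \cite{Na}; the proof of \cite[Proposition 1]{R} applies to any norm.
\item[(F2)] If $K(\cdot)$ is an $a$-Lipschitz mapping from a compact interval to the nonempty compact subsets of $\R^d$, then an $a$-Lipschitz selection passes through every point of its graph (cf.\ \cite{He}). It is obtained by choosing successive nearest points on a mesh and passing to the limit.
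\item[(F3)] There are $c_0\ge1$ and $f:\R^d\times\CC(\R^d)\to\R^d$ such that $f(y,K)\in K$, $f(y,K)=y$ for $y\in K$, and
\[|f(y,K)-f(\tilde y,\tilde K)|\le c_0\big(|y-\tilde y|+\dist_H(K,\tilde K)\big).\]
One can take the Steiner point of $K\cap B_{2\dist(y,K)}(y)$, formed in the Euclidean norm \cite[Section 9.4]{AF}.
\end{itemize}

The first lemma allows us to freeze the argument of $G$.

\begin{lemma}\label{freeze}
Let $z,\tilde z\in\Fix G$ and $\ell\ge|z-\tilde z|$, and let $\mathcal P$ be the set of all $\ell$-Lipschitz paths $x:[0,1]\to\R^d$ from $z$ to $\tilde z$. If $G(x(\cdot))$ has a selection in $\mathcal P$ for every $x\in\mathcal P$, then $\len_G(z,\tilde z)\le\ell$.
\end{lemma}
\begin{proof}
The set $\mathcal P\subset C([0,1],\R^d)$ is nonempty, convex and compact. The mapping
\[x\mapsto\{y\in\mathcal P:y(t)\in G(x(t))\text{ for all }t\}\]
has a closed graph and nonempty convex values. By Kakutani's theorem in Banach spaces \cite{BK}, it has a fixed point, which is a path in $\Fix G$.
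\end{proof}

Interpolating between two selections already gives two explicit estimates.

\begin{proposition}\label{easy}
Let $z,\tilde z\in\Fix G$.
\begin{itemize}
\item[a)] If $l<1/2$, then $\len_G(z,\tilde z)\le|z-\tilde z|/(1-2l)$.
\item[b)] If $D:=\sup_x\diam G(x)<\infty$, then $\len_G(z,\tilde z)\le D/(1-l)$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\ell$ be the asserted bound. Then $\ell\ge|z-\tilde z|$, in case b) by \eqref{bounded}. For $x\in\mathcal P$, (F2) provides $l\ell$-Lipschitz selections $g_0,g_1$ of $G(x(\cdot))$ with $g_0(0)=z$ and $g_1(1)=\tilde z$. The selection $y(t):=(1-t)g_0(t)+tg_1(t)$ runs from $z$ to $\tilde z$, and almost everywhere
\[|y'(t)|\le l\ell+|g_1(t)-g_0(t)|\le l\ell+\min\{|z-\tilde z|+l\ell,\,D\}\le\ell.\]
Hence Lemma \ref{freeze} applies.
\end{proof}

For all $l<1$, one can at least control the diameter of a connecting path. The proof is the iteration used in \cite{Ric} and \cite{R}.

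\begin{lemma}\label{diameter}
Any $z,\tilde z\in\Fix G$ are joined by a path in $\Fix G\cap B_R(z)$, where $R=3|z-\tilde z|/(1-l)$.
\end{lemma}
\begin{proof}
Let $z\ne\tilde z$ and $r_k:=(\frac{1+l}{2})^k|z-\tilde z|$. We construct paths $x^k$ from $z$ to $\tilde z$ with $\dist(x^k(t),G(x^k(t)))<r_k$. By convexity of the values of $G$, the straight path $x^0$ has this property. Given $x^k$, consider the closure of $G(x^k(t))\cap\interior B_{r_k}(x^k(t))$ for $0<t<1$, and the sets $\{z\}$ and $\{\tilde z\}$ for $t=0$ and $t=1$. This defines a lower semicontinuous mapping with nonempty closed convex values, which has a continuous selection $x^{k+1}$ by Michael's theorem \cite{Mi}. Then $|x^{k+1}(t)-x^k(t)|\le r_k$, so
\[\dist(x^{k+1}(t),G(x^{k+1}(t)))\le lr_k<r_{k+1}.\]
The paths converge uniformly to a path in $\Fix G$ that differs from $x^0$ by at most $\sum_kr_k=2|z-\tilde z|/(1-l)$.
\end{proof}

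\section{Short paths below the threshold}

The factor $2$ in Proposition \ref{easy}a) has a simple origin. A selection may drift by $l\ell$ inside the moving set, and undoing this drift costs another $l\ell$. In finite dimensions, part of this cost can be saved by making the correction at well-chosen times. Set $m:=\max\{1,d-2\}$, so that $1/l_d=2m/(m+1)$.

\subsection{Flat images}

The following lemma quantifies the saving.

\begin{lemma}\label{drift}
Let $V\subset\R^d$ be a subspace of codimension at most $m$, and let $u\in L^\infty([0,1],\R^d)$ satisfy $\int u\in V$. Then there is $v\in L^\infty([0,1],V)$ with
\[\int v=\int u\quad\text{and}\quad\|u-v\|_{L^\infty}\le\frac{2m}{m+1}\|u\|_{L^\infty}.\]
\end{lemma}
\begin{proof}
We may assume $|u|\le1$ and prove the bound $2m/(m+1)$. By averaging over dyadic intervals and taking a weak$^*$ limit, it suffices to treat functions with finitely many values.

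The origin of $\R^d/V$ is a convex combination of the images of these values. By Carath\'eodory's theorem, it is a convex combination of at most $m+1$ of them. Taking the largest multiple of this combination that fits into the level sets of $u$, we split off a subset of $[0,1]$ on which $u$ has at most $m+1$ values and integral in $V$. On the remainder, $u$ has fewer values than before and again integral in $V$. We repeat this step and treat the pieces separately.

So let $u$ take the values $u_1,\dots,u_k$, $k\le m+1$, with relative frequencies $p_i>0$, and let $\bar u:=\sum p_iu_i\in V$. We set $v:=\mu_i\bar u$ where $u=u_i$, with numbers $\mu_i\ge0$ such that $\sum p_i\mu_i=1$. Then $v$ has mean $\bar u$, and
\[|u_i-\mu_i\bar u|\le(1-\mu_ip_i)+\mu_i(1-p_i)=1+\mu_i(1-2p_i).\]
If some $p_j\ge1/2$, the choice $\mu_j=1/p_j$ and $\mu_i=0$ for $i\ne j$ gives the bound $1$. Otherwise $k\ge3$, and we take $\mu_i=\tau/(1-2p_i)$. By Jensen's inequality,
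\[\frac1\tau=\sum_{i=1}^k\frac{p_i}{1-2p_i}\ge\frac{k}{k-2}\ge\frac{m+1}{m-1},\]
which gives the bound $1+\tau\le2m/(m+1)$.
\end{proof}

\begin{definition}
A set $K\in\CC(\R^d)$ is $\eta$-flat at $w\in K$ on the scale $r>0$ if there is a subspace $V\subset\R^d$, possibly $\{0\}$ or $\R^d$, with
\[\dist_H\big((K-w)\cap B_r,\,V\cap B_r\big)\le\eta r.\]
\end{definition}

The next proposition is the core of the upper bound. Lemma \ref{drift} deals with subspaces of dimension at least two. For lines, its constant would be too large, and we exploit instead that a compact set has two ends.

\begin{proposition}\label{flat}
If $l<l_d$, there is $\eta\in(0,1)$, depending only on $d$ and $l$, with the following property. If $w,\tilde w\in\Fix G$, the set $G(w)$ is $\eta^2$-flat at $w$ on the scale $r$, and $|w-\tilde w|\le\eta^2r$, then $\len_G(w,\tilde w)\le\eta r$.
\end{proposition}
\begin{proof}
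We take $\eta$ sufficiently small in terms of $d$ and $l$, in particular $\eta\le1-l$. After translating and scaling, $w=0$ and $r=1/\eta$. With $K:=G(0)$, the assumptions read
\begin{equation}\label{flatness}
0\in K,\qquad\dist_H(K\cap B_{1/\eta},V\cap B_{1/\eta})\le\eta,\qquad|\tilde w|\le\eta.
\end{equation}
Let $x:[0,1]\to\R^d$ be a $1$-Lipschitz path from $0$ to $\tilde w$. The mapping $K(t):=G(x(t))$ is $l$-Lipschitz, $K(0)=K$, and
\begin{equation}\label{return}
\dist_H(K(t),K)\le|x(t)|\le\eta+(1-t).
\end{equation}
By Lemma \ref{freeze}, it suffices to find a $1$-Lipschitz selection of $K(\cdot)$ from $0$ to $\tilde w$. Suppose that there is none.

\medskip

\emph{A dual inequality.} Fix $l$-Lipschitz selections $g_0,g_1$ with $g_0(0)=0$ and $g_1(1)=\tilde w$. The derivatives of all Lipschitz selections from $0$ to $\tilde w$ form a nonempty convex subset of $L^\infty$. It is weak$^*$ closed, being defined by the conditions $\int_0^tu\in K(t)$ and $\int_0^1u=\tilde w$, and it misses the weak$^*$ compact unit ball. By separation, there is $\nu\in L^1$ with $\int|\nu|_*=1$ such that $\int\langle\nu,y'\rangle\ge1$ for all these selections $y$.

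Let $0<s<t<1$ be Lebesgue points of $\nu$, and let $g$ be any $l$-Lipschitz selection. Consider the selection that follows $g_0$, changes to $g$ by linear interpolation on $[s,s+\delta]$, and changes to $g_1$ on $[t,t+\delta]$. As $\delta\to0$, we obtain
\begin{equation}\label{dual}
1\le\int\langle\nu,u\rangle+\langle\nu(s),g(s)-g_0(s)\rangle+\langle\nu(t),g_1(t)-g(t)\rangle,
\end{equation}
where $u$ equals $g_0'$, $g'$ and $g_1'$ on $[0,s]$, $[s,t]$ and $[t,1]$, respectively. The integral is at most $l$.

Given a unit vector $v\in V$, let $g$ start at a point of $K$ within distance $\eta$ of $\pm v/\eta$. Then $|g\mp v/\eta|$, $|g_0|$ and $|g_1|$ are bounded by $l+\eta\le1$. Using both signs in \eqref{dual}, we see that
\begin{equation}\label{constant}
|\langle\nu(s)-\nu(t),v\rangle|\le2\eta\big(|\nu(s)|_*+|\nu(t)|_*\big)|v|
\end{equation}
for all $v\in V$ and all Lebesgue points $s,t\in(0,1)$.

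Put $\epsilon:=2/\log(1/\eta)$. Since $\int_\eta^{\sqrt\eta}\epsilon s^{-1}\,ds=1=\int|\nu|_*$, we can fix Lebesgue points $s,t$ such that $\psi:=\nu(s)$ and $\phi:=\nu(t)$ satisfy
\begin{equation}\label{times}
s,\,1-t\in(\eta,\sqrt\eta),\qquad s|\psi|_*\le\epsilon,\qquad(1-t)|\phi|_*\le\epsilon.
\end{equation}
In particular, $\eta|\psi|_*\le\epsilon$ and $\eta|\phi|_*\le\epsilon$.

\medskip

\emph{Case 1: $\dim V\ge2$.} Take $g=g_0$ in \eqref{dual}, so that
\[\bar u:=\int u=g_0(t)+\tilde w-g_1(t).\]
We have $|\bar u-g_0(t)|\le1-t$, and $\dist(g_0(t),V)\le3(1-t)$ by \eqref{flatness} and \eqref{return}. Choose $\bar v\in V$ with $|\bar u-\bar v|\le4(1-t)$. Then $|g_1(t)-g_0(t)+\bar v|\le5(1-t)$. The function $\tilde u:=u+\bar v-\bar u$ has integral $\bar v$ and satisfies $|\tilde u|\le l+4\sqrt\eta\le1$, and \eqref{dual} becomes
\[1\le\int\langle\nu,\tilde u\rangle-\langle\phi,\bar v\rangle+4\sqrt\eta+5\epsilon.\]
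Let $v(\cdot)$ be the function that Lemma \ref{drift} assigns to $\tilde u$. As $|v(\cdot)|\le3$, estimate \eqref{constant} yields
\[\int\langle\nu,\tilde u\rangle-\langle\phi,\bar v\rangle=\int\langle\nu,\tilde u-v\rangle+\int\langle\nu-\phi,v\rangle\le\frac{l+4\sqrt\eta}{l_d}+6\eta+6\epsilon.\]
For small $\eta$, the last two displays contradict $l<l_d$.

\medskip

\emph{Case 2: $\dim V\le1$.} Call $(p,q)\in K\times K$ a linked pair if some $l$-Lipschitz selection $g$ satisfies $g(0)=p$ and $|g(1)-q|\le\eta$. By (F2) and \eqref{return}, every point of $K$ is the first entry of a linked pair and the second entry of a linked pair. For such a pair,
\[|p-q|\le1,\quad|g(s)-g_0(s)-p|\le2s,\quad|g_1(t)-g(t)+q|\le4(1-t),\]
so \eqref{dual} and \eqref{times} give
\begin{equation}\label{linked}
\psi(p)-\phi(q)\ge1-l-6\epsilon\ge c:=(1-l)/2.
\end{equation}
Let $p_-$ minimize $\phi$ on $K$, let $p_+$ maximize $\psi$ on $K$, and set $\chi:=\psi-\phi$. Applying \eqref{linked} to linked pairs $(p_-,q)$ and $(p,p_+)$ shows $\chi(p_\pm)\ge c$. Therefore
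\begin{equation}\label{segment}
\chi\ge c\quad\text{on the segment }[p_-,p_+]\subset K.
\end{equation}

Now apply \eqref{linked} to a linked pair $(0,q)$. Since $|q|\le1$ and $\dist(q,V)\le\eta$, the space $V$ is spanned by a unit vector $v$ with $\phi(v)\ge(c-\epsilon)/2$. By \eqref{constant}, $|\chi(v)|\le4\epsilon$, so both $\phi(v)$ and $\psi(v)$ are at least $c/3$.

By convexity and \eqref{flatness}, every $p\in K$ can be written as
\[p=\lambda(av+b),\qquad\lambda=\max\{1,\eta|p|\},\quad a\in\R,\quad|b|\le\eta.\]
If $\chi(p)\ge c$, then $|a|\ge1$. Indeed, $\lambda>1$ implies $|a|\ge1/\eta-\eta$, whereas $\lambda=1$ and $|a|<1$ imply $\chi(p)\le6\epsilon<c$.

Since $\psi(p_+)\ge0\ge\phi(p_-)$ and $|\psi(b)|,|\phi(b)|\le\epsilon<c/3$, it follows that $a\ge1$ for $p_+$ and $a\le-1$ for $p_-$. A functional $\zeta$ with $\zeta(v)=|\zeta|_*=1$ thus changes sign on $[p_-,p_+]$. At a zero of $\zeta$ on this segment, we have $|a|=|\zeta(b)|\le\eta<1$, which contradicts \eqref{segment}.
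\end{proof}

\subsection{Reduction to flat images}

A convex set need not be flat on any scale at a point of its relative boundary. The condition in the next lemma is a uniform substitute for lying in the relative interior.

\begin{lemma}\label{scale}
For all $\mu\in(0,1/2]$ and $\eta>0$, there is $r_0>0$ with the following property. If $w\in K\in\CC(\R^d)$ and
\begin{equation}\label{deep}
\dist\big(w-\mu\epsilon^d(p-w),K\big)\le c_0\mu\epsilon^{d+1}
\end{equation}
for all $p\in K\cap B_{1/2}(w)$ and $\epsilon\in(0,1/2]$, then $K$ is $\eta$-flat at $w$ on some scale $r\in[r_0,1]$.
\end{lemma}
\begin{proof}
Otherwise there are sets $K_k\ni0$ that satisfy \eqref{deep} with $w=0$ and are not $\eta$-flat at $0$ on any scale in $[1/k,1]$. Along a subsequence, $K_k\cap B_1$ converges to some $K_\infty\in\CC(\R^d)$. As all these sets are convex and contain $0$, we have $K_k\cap B_r\to K_\infty\cap B_r$ for every $r\in(0,1]$. The distances in \eqref{deep} are attained in $B_1$, so $K_\infty$ satisfies \eqref{deep} as well.

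If $0$ were not in the relative interior of $K_\infty$, there would be a functional $\phi$ of norm one that is nonnegative on $K_\infty$ and positive at some $p\in K_\infty\cap B_{1/2}$. Then \eqref{deep} would give $\phi(p)\le c_0\epsilon$ for all small $\epsilon$, which is impossible. Hence $K_\infty\cap B_r=V\cap B_r$ for a subspace $V$ and some $r\in(0,1]$. But then $K_k$ is $\eta$-flat at $0$ on the scale $r$ for large $k$, a contradiction.
\end{proof}

It remains to push the given points to a region where \eqref{deep} holds.

\begin{theorem}\label{upper}
For every norm on $\R^d$ and every $l<l_d$, there is $\Lambda<\infty$ such that $\len_G(z,\tilde z)\le\Lambda|z-\tilde z|$ for all $l$-Lipschitz $G:\R^d\to\CC(\R^d)$ and all $z,\tilde z\in\Fix G$.
\end{theorem}
\begin{proof}
By scaling, we may assume $|z-\tilde z|=1$. All constants below depend only on the norm and $l$. With $f$ from (F3), the function
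\[\sigma(x):=\frac1{\operatorname{vol}B_1}\int_{B_1}f(x+u,G(x))\,du\]
is a $2c_0$-Lipschitz selection of $G$, and $|\sigma(x)-x|\le c_0$ for $x\in\Fix G$. Put $\mu:=(1-l)/(4c_0)$ and
\[G_\tau(x):=(1-\tau)G(x)+\tau\sigma(x)\subset G(x),\qquad0\le\tau\le\mu.\]
These mappings are $\frac{1+l}2$-Lipschitz, and $\Fix G_\tau\subset\Fix G$.

\medskip

\emph{Reaching $\Fix G_\mu$.} If $x\in\Fix G_\tau$, then
\[x+\frac{\tilde\tau-\tau}{1-\tau}(\sigma(x)-x)\in G_{\tilde\tau}(x)\quad\text{for all }\tilde\tau\in[0,\mu].\]
By (F1), the mapping $\tau\mapsto\Fix G_\tau$ is therefore Lipschitz with constant $4c_0/(1-l)=1/\mu$. By (F2), there are paths of length at most $1$ in $\Fix G$ from $z$ and $\tilde z$ to points $w$ and $\tilde w$ of $\Fix G_\mu$. In particular, $|w-\tilde w|\le3$.

\medskip

\emph{Flatness on $\Fix G_\mu$.} Let $x\in\Fix G_\mu$, $p\in G(x)\cap B_{1/2}(x)$ and $\epsilon\in(0,1/2]$. The ball $B_\epsilon(p-x)$ occupies the fraction $\epsilon^d$ of $B_1$. The mean $\tilde p$ of $f(x+\cdot,G(x))$ over this ball satisfies $|\tilde p-p|\le c_0\epsilon$. Thus $x$ is a convex combination of points of $G(x)$ in which $\tilde p$ has weight $\mu\epsilon^d$. Replacing $\tilde p$ by $x\in G(x)$ in this combination shows
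\[x-\mu\epsilon^d(\tilde p-x)\in G(x),\]
which implies \eqref{deep} for the set $G(x)$ at the point $x$. Take $\eta$ from Proposition \ref{flat}. By Lemma \ref{scale}, there is a constant $r_0>0$ such that $G(x)$ is $\eta^2$-flat at $x$ on some scale in $[r_0,1]$.

\medskip

\emph{Joining $w$ and $\tilde w$.} Lemma \ref{diameter}, applied to $G_\mu$, gives a path from $w$ to $\tilde w$ in $\Fix G_\mu\cap B_{18/(1-l)}(w)$. Choose points $w=w_0,\dots,w_N=\tilde w$ on it with $|w_{j+1}-w_j|\le\eta^2r_0$ and $N$ minimal. The points $w_0,w_2,w_4,\dots$ then have mutual distances greater than $\eta^2r_0$, so $N$ is bounded by a constant. Proposition \ref{flat}, applied to $G$, gives $\len_G(w_j,w_{j+1})\le1$. Altogether, $\len_G(z,\tilde z)\le N+2$.
\end{proof}

\section{Examples without short paths}

From now on, $|\cdot|$ is the maximum norm. In this section, $d\ge3$ and $n:=d-1$, so that $l_d=n/(2n-2)$. We first study mappings on $\R^n$ whose values are lines parallel to $e:=(1,\dots,1)$. The remaining coordinate will be used to make the values compact.

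Let $\pi:\R^n\to Y:=\R^n/\R e$ be the quotient map. The quotient norm is
\[\|\pi u\|=\tfrac12\big(\max_iu_i-\min_iu_i\big).\]
A line-valued mapping is a function $g:\R^n\to Y$, and its fixed point set is
\[Z(g):=\{x\in\R^n:g(x)=\pi x\}.\]
We fix $l\in(0,1)$ and call $g$ \emph{admissible} if $\Lip g<l$.

\subsection{Line-valued mappings}

The strict inequality leaves room for gluing with a logarithmic cutoff.

\begin{lemma}\label{glue}
Let $g$ be admissible, $\tilde l<l$, and let $U$ be an open neighborhood of a segment $I$. There is $\delta>0$ with $B_\delta(I)\subset U$ such that for every $\tilde l$-Lipschitz $\tilde g:\R^n\to Y$ with $\|\tilde g-g\|\le\delta$ on $I$, some admissible $\hat g$ equals $\tilde g$ on $B_\delta(I)$ and $g$ outside $U$.
\end{lemma}
\begin{proof}
We may assume $\Lip g\le\tilde l$. Choose $R$ with $B_R(I)\subset U$, let $0<\delta<R$, and write $r(x):=\dist(x,I)$. Let $\chi:=\log(R/r)/\log(R/\delta)$ where $\delta\le r\le R$, and extend it by $1$ inside and $0$ outside. Where $r\ge\delta$, we have $\|\tilde g-g\|\le\delta+2r\le3r$. Hence the derivative of the locally Lipschitz function $\hat g:=(1-\chi)g+\chi\tilde g$ has norm at most $\tilde l+3/\log(R/\delta)$ almost everywhere. This is less than $l$ for small $\delta$.
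\end{proof}

Consider the open convex cones $C_i$ and their union $C$, given by
\[C_i:=\{u\in\R^n:\|\pi u\|<lu_i\},\qquad C:=C_1\cup\dots\cup C_n.\]
Each $C_i$ contains $e$. We assign to a segment $[p,p+u]$ with $u\in C$ one of the two weights
\[\omega_1(u):=|u|,\qquad\omega_2(u):=\begin{cases}|u|,&u\in\R e,\\0,&u\notin\R e.\end{cases}\]
The following quantity measures how much weight can be generated from a segment by a local modification.

\begin{definition}\label{defW}
For $k\in\{1,2\}$ and $u\in C$, let $W_k(u)\in[0,\infty]$ be the supremum of all $a\ge0$ with the following property. For every admissible $g$, every segment $I=[p,p+\tau u]\subset Z(g)$ with $\tau>0$, and every open $U\supset I$, there is an admissible $\hat g$ that equals $g$ outside $U$, such that $Z(\hat g)\cap U$ contains finitely many disjoint segments with directions in $C$ and total $\omega_k$-weight at least $\tau a$.
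\end{definition}

Clearly $W_k$ is positively homogeneous and $W_k\ge\omega_k$. Zigzags make it superadditive on each of the convex cones.

\begin{lemma}\label{zigzag}
If $u,\tilde u\in C_i$, then $W_k(u+\tilde u)\ge W_k(u)+W_k(\tilde u)$.
\end{lemma}
\begin{proof}
Let $g$, $I=[p,p+\tau(u+\tilde u)]$ and $U$ be given. Let $\Gamma_N$ be the polygon that starts at $p$ and has $2N$ edges, alternately equal to $\tau u/N$ and $\tau\tilde u/N$. Since $u_i,\tilde u_i>0$, it has a parametrization $\gamma$ by the $i$-th coordinate, which we extend to $\R$ by constants. The function $\tilde g(x):=\pi\gamma(x_i)$ satisfies $\Gamma_N\subset Z(\tilde g)$ and
\[\Lip\tilde g\le\max\{\|\pi u\|/u_i,\ \|\pi\tilde u\|/\tilde u_i\}<l,\]
where the bound does not depend on $N$. As $N\to\infty$, we have $\Gamma_N\to I$, and $\tilde g\to\pi=g$ uniformly on $I$. For large $N$, Lemma \ref{glue} gives an admissible $\hat g$ that equals $g$ outside $U$ and satisfies $\Gamma_N\subset Z(\hat g)\cap U$.

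Shrink every edge of $\Gamma_N$ about its midpoint by a factor $1-\epsilon$. The resulting segments have disjoint open neighborhoods in $U$. Let $a$ and $\tilde a$ have the property in Definition \ref{defW} for $u$ and $\tilde u$. Modifying $\hat g$ in these neighborhoods one after another produces the total weight $(1-\epsilon)\tau(a+\tilde a)$ or more. As $\epsilon$, $a$ and $\tilde a$ are arbitrary, the claim follows.
\end{proof}

The threshold now emerges from a short computation.

\begin{proposition}\label{growth}
\begin{itemize}
\item[a)] If $l<l_d$, then $W_1(e)\ge1/(1-l/l_d)$.
\item[b)] If $l\ge l_d$, then $W_1(e)=\infty$.
\item[c)] If $l>l_d$, then $W_2(e)=\infty$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $W$ be one of the two functions, and assume $W(e)<\infty$. For $u\in C_i$ and small $\epsilon>0$, we have $e-\epsilon u\in C_i$, so $\epsilon W(u)\le W(e)$. Thus $W$ is finite on $C$. It is concave on each of the open sets $C_i$, hence locally concave on $C$, and therefore concave on every convex subset of $C$.

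Let $e_1,\dots,e_n$ be the unit vectors, $0<\theta<2l$, and $v^j:=\theta e_j+(1-\theta)e$. Then $|v^j|=v^j_j=1$ and $\|\pi v^j\|=\theta/2$, so $v^j\in C_j$. We claim that
\begin{equation}\label{key}
\big(n-(n-1)\theta\big)W(e)\ge\sum_{j=1}^nW(v^j).
\end{equation}

First let $\theta\le1$. If $u=\sum\lambda_jv^j$ is a convex combination with largest coefficient $\lambda_i$, then
\[\|\pi u\|\le\theta\lambda_i/2<l\lambda_i\le l(1-\theta+\theta\lambda_i)=lu_i.\]
Hence $\co\{v^1,\dots,v^n\}\subset C$. Now \eqref{key} follows from concavity, because $\sum v^j=(n-(n-1)\theta)e$.

If $\theta>1$, then $2l>1$, and the case $\theta=1$ gives $W(e)\ge\sum W(e_j)$. Applying Lemma \ref{zigzag} to $\theta e_j=v^j+(\theta-1)e$ in the cone $C_j$, we obtain
\[\theta W(e)\ge\sum_{j=1}^nW(\theta e_j)\ge\sum_{j=1}^nW(v^j)+n(\theta-1)W(e),\]
which is \eqref{key} again.

Divide \eqref{key} by $n$ and let $\theta\to2l$. For $W=W_1$, this gives $(1-l/l_d)W_1(e)\ge1$, proving a) and b). For $W=W_2$, it gives $(1-l/l_d)W_2(e)\ge0$. Since $W_2(e)\ge1$, this is impossible for $l>l_d$, and c) follows.
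\end{proof}

We have no explicit description of $Z(g)$ away from the segments just constructed. Nevertheless, it cannot contain shortcuts.

\begin{lemma}\label{noshortcut}
Let $g$ be admissible, $c\in\R^n$ and $r>0$. Every connected set $P\subset Z(g)$ that contains $c-re$ and $c+re$ contains $Z(g)\cap\interior B_r(c)$.
\end{lemma}
\begin{proof}
Put $\beta(u):=\max_iu_i+\min_iu_i$, and note that $\beta(u)=0$ implies $\|\pi u\|=|u|$. Let $y\in Z(g)\cap\interior B_r(c)$. As $\beta(c-re-y)<0<\beta(c+re-y)$, there is $x\in P$ with $\beta(x-y)=0$. Then
\[|x-y|=\|\pi x-\pi y\|=\|g(x)-g(y)\|\le l|x-y|,\]
so $y=x\in P$.
\end{proof}

Let $Q:=[-1,1]^n$. Above the threshold, the diagonal of $Q$ can be replaced by diagonal pieces of greater total length, and this operation can be iterated.

\begin{proposition}\label{fractal}
If $l>l_d$, there is an admissible $g$ that vanishes outside $\interior Q$ and has the following properties. The set $Z(g)\cap Q$ has Hausdorff dimension greater than one. It contains points $x_k^-,x_k^+$ with $|x_k^+-x_k^-|\to0$ that are not joined by any rectifiable path in $Z(g)$.
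\end{proposition}
\begin{proof}
Apply Proposition \ref{growth}c) to the zero function, the segment $[-e/2,e/2]$ and $U=\interior Q$. We obtain an admissible $g_1$ vanishing outside $\interior Q$, and disjoint segments in $Z(g_1)\cap\interior Q$ that are parallel to $e$ and have total length greater than $2$. The function $g_1$ is constant on each of them. By Lemma \ref{glue}, we may assume that it is constant in a neighborhood of each of them.

Lining up small cubes along these segments, we find finitely many disjoint cubes $Q_j=B_{r_j}(c_j)\subset\interior Q$ with
\[\sum_jr_j>1\quad\text{and}\quad g_1=\pi c_j\ \text{on }Q_j.\]
Let $A_j(x):=c_j+r_jx$, and define
\[g_{k+1}:=g_1+\sum_jr_j\,g_k\circ A_j^{-1}.\]
The $j$-th summand vanishes outside $\interior Q_j$, and $g_1$ is constant on $Q_j$. By induction, every $g_k$ therefore vanishes outside $\interior Q$ and satisfies $\Lip g_k\le\Lip g_1$. Since $\max_jr_j<1$, the sequence converges uniformly to an admissible $g$ with
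\[g(A_jx)=\pi c_j+r_jg(x)\quad\text{for all }x\in Q.\]

The compact set $Z(g)\cap Q$ contains $\pm e$ and is mapped into itself by all $A_j$. Hence it contains the attractor $E\subset\interior Q$ of these similarities. As the cubes are disjoint, the Hausdorff dimension of $E$ is the solution $s$ of $\sum r_j^s=1$ (see \cite{Hu}), and $s>1$.

Finally, set $x_k^\pm:=A_1^k(\pm e)\in Z(g)\cap Q$. By Lemma \ref{noshortcut}, every path in $Z(g)$ between these points covers $A_1^k(E)$, so it is not rectifiable.
\end{proof}

\begin{remark}
Proposition \ref{fractal} shows that for closed convex values, which are allowed in Ricceri's theorem, a fixed point set in $(\R^3,|\cdot|_\infty)$ need not be rectifiably connected at all if $3/4<l<1$. There is a combinatorial analogue. For $n=3$, the inequality $\beta(u)>0$ means that at least two of the three sums $u_i+u_j$, $i<j$, are positive. This is the nontransitive relation in Loh's problem on $2$-increasing sequences, which admits sequences of $N^{3/2}$ triples in $\{1,\dots,N\}^3$ for square $N$; see \cite{GL}.
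\end{remark}

\subsection{Triangle-valued mappings}

In view of Proposition \ref{easy}b), any passage to bounded values must create rectifiable paths. The next lemma places them as far away as we like. We write the points of $\R^d$ as $(x,y)\in\R^n\times\R$.

\begin{lemma}\label{triangle}
Let $g$ be admissible and vanish outside $Q$. For every sufficiently large $H$, there is an $l$-Lipschitz $G:\R^d\to\CC(\R^d)$, whose values are uniformly bounded triangles with two common vertices, such that
\[(Z(g)\cap Q)\times[1,H]\ \subset\ \{(x,y)\in\Fix G:y\le H\}\ \subset\ Z(g)\times\R.\]
\end{lemma}
\begin{proof}
Let $\bar g(x)\in\R^n$ be the representative of $g(x)$ with coordinate sum zero, and let $M$ bound both $|\bar g|$ and $\Lip\bar g$. Fix $\kappa\in(0,1/2)$ with $\Lip g<(1-\kappa)l$. For $H\ge1$, set $T:=H/\kappa$ and
\begin{align*}
a(x,y)&:=\frac{\bar g(x)}{1-\min\{\max\{y,0\},H\}/T},\\
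G(x,y)&:=\co\big\{(a(x,y),0),\ (Re,T),\ (-Re,T)\big\},
\end{align*}
where $R\ge\max\{4M,(1+M)T\}$ will be chosen last. Then $|a|\le2M$ and $\Lip a\le6M$, and for large $H$,
\[l_1:=\Lip(\pi a)\le\frac{\Lip g}{1-\kappa}+\frac{4M}T<l.\]

\emph{Lipschitz constant.} Let $a$ and $\tilde a$ be the values of $a(\cdot)$ at two points at distance $\delta$. With $t:=\beta(\tilde a-a)/2$, we have
\[|\tilde a-a-te|=\|\pi(\tilde a-a)\|\le l_1\delta,\qquad|t|\le|\tilde a-a|\le\min\{6M\delta,4M\}.\]
Put $\lambda:=|t|/R\le1$. The triangle with apex $(a,0)$ contains the point
\[(1-\lambda)(a,0)+\lambda(\operatorname{sign}(t)Re,T)=(a+te-\lambda a,\lambda T),\]
whose distance from $(\tilde a,0)$ is at most $\big(l_1+6M(2M+T)/R\big)\delta$. For large $R$, this is at most $l\delta$. The other two vertices are shared, so $G$ is $l$-Lipschitz by convexity and symmetry.

\medskip

\emph{Fixed points.} Every fixed point has $y\ge0$. For $0\le y\le H$, the section of $G(x,y)$ at height $y$ is
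\[(1-y/T)a(x,y)+(yR/T)[-e,e]=\bar g(x)+(yR/T)[-e,e].\]
If it contains $x$, then $x\in Z(g)$. Conversely, for $x\in Z(g)\cap Q$, the vector $x-\bar g(x)$ is a multiple of $e$ of norm at most $1+M\le R/T$. Hence the section contains $x$ whenever $1\le y\le H$.
\end{proof}

For these mappings, we have the following alternative.
\begin{itemize}
\item[$(*)$] A path in $\Fix G$ between two points at height $y=1$ has length at least $2(H-1)$, or its projection to $\R^n$ is a path in $Z(g)$.
\end{itemize}
Both main results follow.

\begin{theorem}\label{main}
Let $d\ge1$ and $0<l<1$. Then $\Lambda(d,l)<\infty$ if and only if $l<l_d$. Moreover,
\[\Lambda(d,l)\ge\frac1{1-l/l_d}\quad\text{for }d\ge3\text{ and }l<l_d,\]
and $\sup_d\Lambda(d,l)=1/(1-2l)$ for $l<1/2$.
\end{theorem}
\begin{proof}
Finiteness for $l<l_d$ is Theorem \ref{upper}, which settles $d\le2$. Let $d\ge3$, $0<a<W_1(e)$ and $0<\tau<1$. Apply Definition \ref{defW} to the zero function, the segment $[-\tau e,\tau e]$ and $U=\interior Q$. This gives an admissible $g$ vanishing outside $\interior Q$ such that $Z(g)\cap\interior Q$ contains disjoint segments of total length at least $2\tau a$. By Lemma \ref{noshortcut}, every path in $Z(g)$ from $-e$ to $e$ covers them.

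Take $G$ from Lemma \ref{triangle} with $H\ge a+1$. The fixed points $(\pm e,1)$ have distance $2$, and by $(*)$, every path between them in $\Fix G$ has length at least $2\tau a$. Hence $\Lambda(d,l)\ge W_1(e)$. Proposition \ref{growth} now gives the lower bound for $l<l_d$ and $\Lambda(d,l)=\infty$ for $l\ge l_d$. The last statement follows from Proposition \ref{easy}a) and $l_d\to1/2$.
\end{proof}

\begin{theorem}\label{example}
Let $d\ge4$ and $l_d<l<1$. There is a mapping $G:\R^d\to\CC(\R^d)$, which is $l$-Lipschitz in the maximum norm and whose values are uniformly bounded triangles with two common vertices, such that
\begin{itemize}
\item[a)] $\Fix G$ has Hausdorff dimension greater than two;
\item[b)] there are $z_k^\pm\in\Fix G$ with $|z_k^+-z_k^-|\to0$ and $\len_G(z_k^-,z_k^+)\ge1$;
\item[c)] $\Fix G$ is not a Lipschitz retract of any of its neighborhoods.
\end{itemize}
\end{theorem}
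\begin{proof}
Apply Lemma \ref{triangle} with $H\ge2$ to the function from Proposition \ref{fractal}. Taking the product with an interval raises the Hausdorff dimension by one, which gives a). Statement b) follows from $(*)$ with $z_k^\pm:=(x_k^\pm,1)$. Since $\Fix G$ is compact, any of its neighborhoods contains the segments $[z_k^-,z_k^+]$ for large $k$. A Lipschitz retraction would map them to paths in $\Fix G$ whose lengths tend to zero, contradicting b).
\end{proof}

\section{Chains of the fully discrete scheme}

We return to the Euler map $\Phi=\id+hF$ with $0<Lh<1$. Fix $\xi\in\R^d$ and put $G:=\xi-hF$, so that $S:=\Phi^{-1}(\xi)=\Fix G$. With the blow-up $\alpha^*=(1+Lh)\rho/2$ from \cite{R}, the discrete preimage of $\xi$ is
\[S_\rho:=\{x\in\Delta_\rho:\dist(\xi,\Phi(x))\le\alpha^*\}.\]
As in \cite[Definition 9]{R}, a chain is a finite sequence of grid points in which consecutive points have distance $\rho$. For $z,\tilde z\in S$, let $N_\rho(z,\tilde z)$ be the least number of steps of a chain in $S_\rho$ from $B_{\rho/2}(z)$ to $B_{\rho/2}(\tilde z)$. Path length in the maximum norm is exactly what this number measures on fine grids.

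\begin{proposition}\label{chains}
For all $z,\tilde z\in S$, we have $N_\rho(z,\tilde z)\le\lceil\len_G(z,\tilde z)/\rho\rceil$ and
\[\lim_{\rho\to0}\rho N_\rho(z,\tilde z)=\len_G(z,\tilde z).\]
\end{proposition}
\begin{proof}
The Lipschitz continuity of $\Phi$ and (F1) give
\[B_{\rho/2}(S)\cap\Delta_\rho\subset S_\rho\subset B_{\alpha^*/(1-Lh)}(S).\]
Divide a path of length $\ell$ in $S$ into $\lceil\ell/\rho\rceil$ pieces of length at most $\rho$, and round the coordinates of the division points by $t\mapsto\rho\lfloor t/\rho+1/2\rfloor$. After deleting consecutive repetitions, we obtain a chain in $S_\rho$. This proves the upper bound.

Conversely, a chain with $N$ steps defines a polygon of length $N\rho$. If these lengths stay bounded along a sequence $\rho\to0$, a subsequence of the polygons, parametrized with constant speed, converges uniformly to a path in $S$ from $z$ to $\tilde z$. Lower semicontinuity of length gives $\liminf\rho N_\rho(z,\tilde z)\ge\len_G(z,\tilde z)$.
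\end{proof}

In the range $Lh\le1/4$ used by the boundary Euler scheme, it follows that
\[N_\rho(z,\tilde z)\le\lceil2|z-\tilde z|/\rho\rceil,\]
and by Theorem \ref{main}, no factor smaller than $2$ works in all dimensions. For fixed $d$ and $Lh<1$, a bound of this form with a factor independent of $F$ and $\rho$ holds if and only if $Lh<l_d$.

\end{document}
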